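# Sharp Error Bounds for Linear Inequalities at Each Level of Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We grade a system of $m$ linear inequalities in $n$ variables by the number $k$ of inequalities violated at a minimizer of the sum of the violations. For every matrix and every $k$ we give a condition constant that, multiplied by the residual at any point, bounds the distance to the set of these minimizers. For monotone residual norms it is the least constant valid for all right-hand sides of level at least $k$. It never exceeds the sharp Hoffman constant or Mangasarian's constant for inconsistent systems, and it can be exponentially smaller than both. For a standard Gaussian matrix with $n\ge2$, $k\ge1$, Euclidean distance and the 1-norm residual, it equals $k^{-1}(m/N)^{(1+o(1))N/k}$ in probability as $m/N\to\infty$, where $N=n+k-1$. A similar upper estimate holds for a Gaussian perturbation of any matrix, and it is polynomial once $k\ge n$.

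**Keywords** error bounds; inconsistent linear inequalities; Hoffman constant; smoothed analysis

An error bound is only as useful as its constant. Consider the system

$$Ax\le b, \tag{1}$$

where $A$ is a nonzero $m\times n$ matrix with rows $a_i^T$. Hoffman [5] showed that, when (1) is consistent, the distance from $x$ to its solution set is at most a constant times $\|(Ax-b)_+\|$. The best constant valid for all consistent $b$ is well understood [4, 6, 7, 12], as is the best constant for a fixed consistent $b$ [1, 20]. Mangasarian [8] removed the consistency assumption. For the nonempty set

$$X^1(b):=\arg\min_x\|(Ax-b)_+\|_1$$

and any norm on $R^m$, he proved that

$$\operatorname{dist}_\infty(x,X^1(b))\le\tau(A)\,\|(Ax-b)_+\|. \tag{2}$$

Write $\|\cdot\|'$ for the dual norm and $e$ for a vector of ones. Then $\tau(A)$ is the maximum of $\|w\|'$ over all $(w,\gamma,s)\ge0$ such that $\|A^Tw\|_1=1$, $w-e\gamma+s=0$, and the rows of

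$$\begin{bmatrix}A&I\\0&-e^T\\0&I\end{bmatrix} \tag{3}$$

indexed by the nonzero components of $(w,\gamma,s)$ are linearly independent. For consistent systems one has the constant $\sigma(A)$ of [9]. It is the maximum of $\|w\|'$ over all $w\ge0$ with $\|A^Tw\|_1=1$ whose support indexes linearly independent rows of $A$.

Hoffman's theorem already gives more than (2). Relaxing $b$ by the violations at a point of $X^1(b)$ produces a consistent system whose solutions all lie in $X^1(b)$. So the sharp Hoffman constant can replace $\tau(A)$. We claim no novelty for this observation and take it as the benchmark. It cannot be improved if a single constant has to serve every $b$.

Inconsistent systems can nevertheless do much better. Take the three inequalities

$$x\le b_1,\qquad -x\le b_2,\qquad \varepsilon x\le b_3\qquad(0<\varepsilon<1)$$

with the 1-norm residual. Their Hoffman constant is $1/\varepsilon$. If some point of $X^1(b)$ violates two of them, Theorem 1 below gives the constant $1$. We therefore define the *level* of $b$ by

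$$\ell(b):=\max_{\bar x\in X^1(b)}\#\{i\mid a_i^T\bar x>b_i\}.$$

The level is zero exactly when (1) is consistent. It is at least $k$ whenever $k$ or more inequalities must be deleted to restore consistency, for instance when (1) contains $k$ disjoint inconsistent subsystems.

Theorem 1 identifies the best constant at each level, for every matrix and every monotone residual norm. Theorems 2 and 3 measure the gain for Gaussian matrices with many rows. Up to lower order factors, the constant at level $k\ge1$ is the $k$th root of the number of ways to choose $n+k-1$ rows. The estimates are uniform in $b$, which may be chosen with full knowledge of $A$.

The closest probabilistic work concerns singular values. Todd, Tunçel and Ye [17] estimated related condition measures of Gaussian matrices. Rudelson and Vershynin [14] showed that the least singular value of a random $(n+k-1)\times n$ matrix has a small-ball probability of order $k$. Shmalo [16] found the exponential rate of the worst square submatrix of a Gaussian matrix, and Wen, Häggblom and Yang [18] treat submatrices with $n+k-1$ rows. The same count appears here, but those results do not give ours. Our residual is one-sided, and our row sets must support a dual solution, some of whose components may be tiny.

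We now define the new constant. Fix norms on $R^n$ and $R^m$. For any matrix $F$ let

$$Q(F):=\{w\mid F^Tw=0,\ 0\le w\le e\}.$$

A *$k$-certificate* is a point of $Q(A)$ with at least $k$ components equal to one. For $J\subseteq\{1,\dots,m\}$ let $\mathcal C_J:=\{u\mid A_Ju\le0\}$ and

$$h(J):=\sup\{\operatorname{dist}(u,\mathcal C_J)\mid A_Ju\le z_J,\ z\ge0,\ \|z\|\le1\}.$$

This number is finite by Hoffman's theorem. A norm is *monotone* if $|z|\le|z'|$ componentwise implies $\|z\|\le\|z'\|$. For such norms $h(J)$ is the homogeneous Hoffman constant of $A_J$ studied by Peña [11]. Define

$$H_k(A):=\max\{h(J)\mid J\text{ contains the support of a }k\text{-certificate}\}, \tag{4}$$

with $H_k(A):=0$ if there is no such $J$. Clearly $H_0(A)\ge H_1(A)\ge H_2(A)\ge\cdots$. Maximizing over active sets is a classical device [1, 12, 20]. The new feature of (4) is the restriction on $J$.

**Theorem 1** ***(Error bound at each level of inconsistency)*** *For any $b\in R^m$, any integer $0\le k\le\ell(b)$ and any $x\in R^n$,*

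$$\operatorname{dist}(x,X^1(b))\le H_k(A)\,\|(Ax-b)_+\|. \tag{5}$$

*If the norm on $R^m$ is monotone, no smaller nonnegative constant is valid for all $x$ and all $b$ with $\ell(b)\ge k$, and $H_0(A)$ is the sharp Hoffman constant. If distance is measured in the $\infty$-norm, then for any norm on $R^m$*

$$H_k(A)\le H_0(A)\le\sigma(A)\le\tau(A). \tag{6}$$

**Proof** By linear programming duality, $\bar x\in X^1(b)$ if and only if some $y\in Q(A)$ satisfies

$$y_i=1\ \text{ if }a_i^T\bar x>b_i,\qquad y_i=0\ \text{ if }a_i^T\bar x<b_i. \tag{7}$$

Choose $\bar x\in X^1(b)$ violating at least $k$ inequalities, so that $y$ is a $k$-certificate. Put $\bar z=(A\bar x-b)_+$ and $Y=\{p\mid Ap\le b+\bar z\}$. Then $\bar x\in Y\subseteq X^1(b)$. On the support of $y$ we have $a_i^T\bar x=b_i+\bar z_i$. Hence every $p\in Y$ satisfies

$$y^T(b+\bar z-Ap)=y^TA(\bar x-p)=0,$$

and the inequalities indexed by the support of $y$ are active throughout $Y$.

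Let $p$ be a point of $Y$ nearest to $x$ and let $J$ be its active set. Then $J$ is admissible in (4). Near $p$ the set $Y$ coincides with $p+\mathcal C_J$, so convexity gives $\operatorname{dist}(x,Y)=\operatorname{dist}(x-p,\mathcal C_J)$. Since

$$A_J(x-p)=(Ax-b-\bar z)_J\le((Ax-b)_+)_J,$$

this distance is at most $h(J)\|(Ax-b)_+\|$. This proves (5).

For sharpness, let $J$ contain the support of a $k$-certificate $y$, let $V$ be a set of $k$ indices at which $y_i=1$, and let $u\in R^n$. For $\delta>0$ put

$$b_i=-\delta\ \ (i\in V),\qquad b_i=0\ \ (i\in J\setminus V),\qquad b_i=(a_i^Tu)_+\ \ (i\notin J).$$

By (7) the origin lies in $X^1(b)$, so $\ell(b)\ge k$. Every $x\in X^1(b)$ satisfies $\|(Ax-b)_+\|_1=k\delta$ and $A_Jx\le((Ax-b)_+)_J$. It is therefore within $O(\delta)$ of $\mathcal C_J$. Suppose $H$ is a valid constant. Applying the bound at $u$ and letting $\delta\to0$ gives $\operatorname{dist}(u,\mathcal C_J)\le H\|z^u\|$, where $z^u$ is $(A_Ju)_+$ padded with zeros. For a monotone norm this implies $H\ge h(J)$. When $k=0$ the systems just constructed are consistent, so $H_0(A)$ is the sharp Hoffman constant.

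It remains to prove (6). If $u\notin\mathcal C_J$, then by duality $\operatorname{dist}_\infty(u,\mathcal C_J)=g^Tu$ for some $g$ with $\|g\|_1=1$ in the cone generated by the $a_i$, $i\in J$. By Carathéodory's theorem $g=A^Tw$, where $w\ge0$ is supported on linearly independent rows in $J$. If $A_Ju\le z_J$ and $\|z\|\le1$, then $g^Tu\le w^Tz\le\|w\|'\le\sigma(A)$. Thus $H_0(A)\le\sigma(A)$.

Finally, given $w$ admissible for $\sigma(A)$, put $\gamma=\|w\|_\infty$ and $s=e\gamma-w$. In a vanishing combination of the corresponding rows of (3), the coefficients of the first block of rows vanish by independence. The others then vanish because $s$ has a zero component. Hence $\sigma(A)\le\tau(A)$. $\square$

We next estimate $H_k(A)$. In Theorems 2 and 3 and the corollary, distance is Euclidean, the residual is measured in the 1-norm, and

$$n\ge2,\qquad k\ge1,\qquad d:=n-1,\qquad N:=n+k-1=d+k.$$

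A *standard Gaussian* matrix or vector has independent $\mathcal N(0,1)$ entries.

Call a matrix with $j\ge1$ columns *generic* if any $j$ or fewer of its rows are linearly independent, and no sum of a nonempty set of rows lies in the span of fewer than $j$ of the remaining rows. A random matrix with a density is almost surely generic.

Suppose $A$ is generic and $J$ contains the support of a $k$-certificate. That support has more than $n$ elements, and $A_Ju\le0$ forces $a_i^Tu=0$ on it. Hence $\mathcal C_J=\{0\}$ and

$$h(J)=\max_{u\ne0}\frac{\|u\|_2}{\|(A_Ju)_+\|_1}. \tag{8}$$

The following lemma lets us reduce such a set $J$ to exactly $N$ rows. A component is *fractional* if it lies in $(0,1)$.

**Lemma 1** ***(Reduction of a certificate)*** *Let $F$ be generic with $d$ columns and let $c$ be any vector. Suppose some $y\in Q(F)$ has at least $k$ ones and $c^Ty\ge0$. Then $Q(F)$ has a vertex $w$ with $c^Tw\ge0$, exactly $k$ ones and exactly $d$ fractional components.*

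**Proof** The fractional components of a vertex index linearly independent rows. So there are at most $d$ of them, and the only vertex without a one is the origin. By genericity every nonzero vertex then has exactly $d$ fractional components.

The midpoint of an edge has at most $d+1$ fractional components. They include the fractional components of both endpoints and every one that is lost along the edge. Hence the numbers of ones at adjacent vertices differ by at most one.

The vertices with $c^Tw\ge0$ induce a connected subgraph of the graph of $Q(F)$. Indeed, each is joined by an increasing edge path to the face maximizing $c^Tw$, and the graph of that face is connected. This subgraph contains the origin. It also contains a vertex with at least $k$ ones, obtained by maximizing $c^Tw$ over the face on which the ones of $y$ are held fixed. A path between these two vertices passes through the required one. $\square$

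**Theorem 2** ***(Upper estimate for perturbed matrices)*** *Let $m\ge N$ and $A=\bar A+\omega G$, where $\omega>0$, $G$ is standard Gaussian, and $\bar A$ is any matrix whose rows have 2-norm at most $\rho$. For $0<\delta<1$ put*

$$\Gamma=\Big(\frac{148\,m}{\delta N}\Big)^{N/k},\qquad \beta=1+\frac{\rho}{\omega\sqrt k},\qquad\theta=\min\Big\{1,\frac{n-1}{k}\Big\}.$$

*Then with probability at least $1-\delta^N$,*

$$H_k(A)\le\frac{4\,\Gamma}{\omega k}\,\big(2\beta\ln(\beta\Gamma)\big)^\theta. \tag{9}$$

**Proof** By scaling we may take $\omega=1$. Fix a $\frac12$-net of the unit sphere of $R^n$ with at most $5^n$ points. Let $0<\eta\le1$ and suppose that $H_k(A)>4/(k\eta)$. By (8) there are a set $J$ containing the support of a $k$-certificate, a net point $g$, and a vector $u$ such that

$$g^Tu=1,\qquad\|(A_Ju)_+\|_1<k\eta/2.$$

We bound the probability of this event for a fixed $g$. A rotation preserves the hypotheses, so let $g$ be the last coordinate vector. Write $A=[F\ \ c]$, and let $f_i^T$ be the rows of $F$.

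Apply Lemma 1 to $F_J$ and $c_J$. It yields $w\in Q(F)$ supported on a set $T=V\cup E\subseteq J$. Here $|V|=k$, $|E|=d$, the components $w_V$ are ones, the components $w_E$ are fractional, and $w^TAu=c^Tw\ge0$. Therefore

$$\sum_{i\in T}w_i|a_i^Tu|\le2\sum_{i\in T}w_i(a_i^Tu)_+<k\eta.$$

(Weighting rows by a dual solution is also used in [11].) The minimum of $\sum_{i\in T}w_i|f_i^Tx'+c_i|$ over $x'\in R^d$ is attained at a point where $d$ of the terms vanish. So for some $B\subseteq T$ with $|B|=d$,

$$\sum_{i\in T\setminus B}w_i|\xi_i|<k\eta,\qquad\text{where }\xi_i:=c_i-f_i^TF_B^{-1}c_B. \tag{10}$$

Fix $T$, $V$ and $B$. The vector $w_E=-F_E^{-T}v$, with $v=\sum_{i\in V}f_i$, depends only on $F$. As in [14, 15], we condition on all columns but one, and here also on $c_B$. The $k$ variables $\xi_i$ are then independent, with densities at most $\frac12$. By the exponential Markov inequality, when $w_E$ is fractional the conditional probability of (10) is at most

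$$e^k\prod_{i\in T\setminus B}\mathbb E\,e^{-w_i|\xi_i|/\eta}\le e^k\prod_{i\in T\setminus B}\min\{1,\eta/w_i\}. \tag{11}$$

Indices in $V$ contribute the factor $\eta$. The others form the set $D=E\setminus B$, of size $j\le\min\{k,d\}=\theta k$. Let $\Pi$ be the orthogonal projection onto the $j$-dimensional orthogonal complement of the $f_i$, $i\in E\setminus D$. Then

$$\sum_{i\in D}w_i\,\Pi f_i=-\Pi v.$$

The vector $v$ is Gaussian with covariance $kI$ and is independent of $F_E$. By Hadamard's inequality, the density of $w_D$ given $F_E$ is at most $(2\pi k)^{-j/2}\prod_{i\in D}\|\Pi f_i\|_2$. Given $F_{E\setminus D}$, the factors $\|\Pi f_i\|_2$ are independent, with means at most $\rho+\sqrt j\le\beta\sqrt k$. Hence $w_D$ has density at most $\beta^j$.

Since $\int_0^1\min\{1,\eta/t\}\,dt=\eta\ln(e/\eta)$, averaging (11) shows that the probability that $w_E$ is fractional and (10) holds is at most

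$$(e\eta)^k\big(\beta\ln(e/\eta)\big)^{\theta k}.$$

There are at most $5^n\binom mN4^N\le(20em/N)^N$ choices of $(g,T,V,B)$. As $k\le N$ and $20e^2<148$,

$$\Pr\Big\{H_k(A)>\frac4{k\eta}\Big\}\le\Big(\frac{148\,m}{N}\Big)^N\Big[\eta\big(\beta\ln(e/\eta)\big)^\theta\Big]^k. \tag{12}$$

Put $t=\ln(\beta\Gamma)>4$ and $1/\eta=\Gamma(2\beta t)^\theta$. Then $\ln(e/\eta)\le1+t+\ln(2t)\le2t$. The bracket in (12) is thus at most $1/\Gamma$, and the right side is at most $\delta^N$. $\square$

For $k\ge n$ we have $N/k\le2$. In that range (9) is polynomial in $m$, $1/\omega$, $\rho$ and $1/\delta$, whatever the matrix $\bar A$.

To show that (9) has the right order we need two more lemmas. The first is a variant of Wendel's counting argument [19].

**Lemma 2** ***(Existence of certificates)*** *Let $F$ be an almost surely generic random matrix with $j$ columns and $20L$ rows, where $L\ge\max\{j,2\}$. Suppose its law is invariant under sign changes of rows. Then with probability at least $0.99$, the polytope $Q(F)$ has a vertex $w$ with $e^Tw\ge L$. Such a vertex has at least $L-j$ ones.*

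**Proof** By duality, $\max_{w\in Q(F)}e^Tw=\min_x\sum_i(1-f_i^Tx)_+$. If this value is below $L$, then some $x$ satisfies $f_i^Tx>0$ for $19L$ of the rows. Any $19L$ hyperplanes through the origin cut $R^j$ into at most $2\sum_{i<j}\binom{19L-1}{i}\le2(19e)^L$ regions. By sign invariance and a union bound, the failure probability is at most

$$\binom{20L}{L}\,2(19e)^L\,2^{-19L}\le2\,(380e^2/2^{19})^L<0.01.$$

The last assertion holds because a vertex has at most $j$ fractional components. $\square$

For a finite measure $\mu$ that has a density with respect to a probability measure $\nu$, put $\Delta_p(\mu|\nu)=\int(d\mu/d\nu)^p\,d\nu$. By Jensen's inequality, $\Delta_p$ does not increase when the same map is applied to both measures. If $\pi$ is a probability measure equivalent to $\nu$, the Cauchy-Schwarz inequality gives

$$\Delta_p(\mu|\nu)^2\le\Delta_{2p}(\mu|\pi)\,\Delta_{2p-1}(\pi|\nu). \tag{13}$$

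Let $W_j$ be the law of $XX^T$ for a standard Gaussian $r\times j$ matrix $X$. Let $W_{j,S}$ be the law of $XX^T+\xi\xi^T$, where $\xi\sim\mathcal N(0,S)$ is independent of $X$. The next lemma says that one extra column is hard to detect. Its moment calculation is of a kind familiar from spiked matrix models [13].

**Lemma 3** ***(Comparison of Wishart laws)*** *If $j\ge100$, $r\le j/2$ and $0\prec S\preceq I$, then $\Delta_3(W_j|W_{j+1})$ and $\Delta_4(W_{j,S}|W_j)$ are bounded by an absolute constant.*

**Proof** The density $dW_{j+1}/dW_j$ is proportional to $\det^{1/2}$. Under $W_j$, this function is distributed as a product of independent chi variables $\chi_i$, $j-r<i\le j$ [10, Chapter 3]. For fixed $t$ we have $\mathbb E\chi_i^t=i^{t/2}(1+O(1/i))$. So $\Delta_3(W_j|W_{j+1})$ and $\Delta_7(W_{j+1}|W_j)$ are products of $r$ factors $1+O(1/j)$, and both are bounded. By (13) it remains to bound $\Delta_8(W_{j,S}|W_{j+1})$.

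Let $\varphi$ be the density of $\mathcal N(0,S)$ with respect to $\mathcal N(0,I)$. Multiply $[X\ \ \xi]$ on the right by a uniformly random orthogonal matrix, which does not change $XX^T+\xi\xi^T$. The result has density $Y\mapsto\mathbb E_o\varphi(Yo)$ with respect to the standard Gaussian law, where $o$ is uniform on the unit sphere of $R^{j+1}$.

Let $s_1,\dots,s_r$ be the eigenvalues of $S$, and let $\Omega$ be the Gram matrix of eight independent copies of $o$. Gaussian integration in $Y$ shows that the eighth moment of this density is

$$\mathbb E\prod_{i=1}^r\det\big(s_iI+(1-s_i)\Omega\big)^{-1/2}\le\mathbb E(\det\Omega)^{-r/2}.$$

The inequality uses the concavity of $\ln\det$ and $\det\Omega\le1$. By Gram-Schmidt orthogonalization, $\det\Omega$ is a product of seven independent beta variables with parameters $((j+1-l)/2,\ l/2)$, $l=1,\dots,7$. By Stirling's formula, their moments of order $-r/2$ are bounded uniformly for $r\le j/2$ and $j\ge100$. $\square$

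**Theorem 3** ***(Lower estimate for Gaussian matrices)*** *For each $K\ge1$ and $0<\delta<1$ there is $c_0>0$ with the following property. If $A$ is standard Gaussian and $m\ge N/c_0$, then with probability at least $1-\delta$,*

$$H_k(A)\ge\frac1k\Big(\frac{c_0m}{N}\Big)^{N/k}\quad\text{if }k\le Kn,\qquad\qquad H_k(A)\ge\frac1k\cdot\frac{c_0m}{N}\quad\text{if }k>Kn. \tag{14}$$

**Proof** Deleting rows cannot increase $H_k$. So it suffices to prove (14) with a positive probability depending only on $K$. Splitting the rows into a bounded number of independent groups then raises that probability to $1-\delta$, at the cost of a smaller $c_0$.

Suppose first that $k>Kn$. Put $L=n+k$ and assume $m\ge100L$. The number of rows with $|a_{in}|\le100L/m$ is binomial with mean at least $48L$. By Chebyshev's inequality it is at least $20L$ with probability at least $0.9$. Let $J$ index the $20L$ rows with smallest $|a_{in}|$. This choice is unaffected by sign changes, so by Lemma 2 the set $J$ supports a $k$-certificate with probability at least $0.99$. When both events occur, taking the last coordinate vector in (8) gives $H_k(A)\ge m/(2000L^2)\ge m/(8000kN)$.

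From now on let $k\le Kn$. Put $M=220N$, so that $M\le440(K+1)d$. The letter $C$ denotes constants depending only on $K$. We construct a measure on $M\times n$ matrices that favors large values of $H_k$, and then transfer the conclusion to $A$ by the second moment method.

*Good subspaces.* Let $F$ be a standard Gaussian $M\times d$ matrix with range $U$, and let $P$ be the orthogonal projector onto $U$. For $R\subseteq\{1,\dots,M\}$, write $F_R$ for the submatrix of rows and $P_R$ for the principal submatrix. Call $U$ *good* if the following hold.

(a) Some $w\in U^\perp\cap[0,1]^M$ has exactly $k$ ones, and its support $T$ consists of $N$ of the first $20N$ indices.

(b) $P_R\succeq\kappa I$ whenever $|R|\le\alpha M$.

(c) $\det P_R\ge C_1^{-N}$ whenever $|R|\le d$.

We claim that $U$ is good with probability at least $0.95$, for suitable $\kappa,\alpha\in(0,1)$ and $C_1$ depending only on $K$. Condition (a) holds with probability at least $0.99$, by Lemma 2 with $L=N$ and Lemma 1 with $c=0$.

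For (b) and (c) we use the following fact [3]. For a standard Gaussian $r\times j$ matrix with $r\le j$, the largest singular value exceeds $\sqrt j+\sqrt r+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability that the smallest is below $\sqrt j-\sqrt r-t$. In particular $\|F\|_2\le3\sqrt M$ except with probability $e^{-M/2}$, and then

$$P_R=F_R(F^TF)^{-1}F_R^T\succeq F_RF_R^T/(9M).$$

If $|R|\le d/16$, then $F_RF_R^T\succeq(d/4)I$ except with probability $e^{-d/32}$. Choose $\alpha$ so small that $\alpha M\le d/100$ and $(e/\alpha)^{\alpha M}\le e^{d/64}$. A union bound over the sets of size $\lfloor\alpha M\rfloor$ gives (b), with $\kappa=1/(36\cdot440(K+1))$, except with probability $e^{-d/64}$. If $\alpha M<1$, condition (b) is vacuous. Otherwise $d\ge1/(440(K+1)\alpha)$, so this probability is below $0.01$ for small $\alpha$.

If $|R|=d$, then $|\det F_R|$ is a product of independent variables $\chi_1,\dots,\chi_d$, so $\mathbb E|\det F_R|^{-1/2}\le C^d(d!)^{-1/4}$. Markov's inequality and a union bound over at most $2^M$ sets give $(\det F_R)^2\ge C^{-N}d!$ for all such $R$, with probability at least $0.99$. Dividing by $(9M)^d$ gives (c) for $|R|=d$. Smaller sets follow because $0\preceq P\preceq I$, so principal minors do not increase with $R$. This proves the claim.

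*The modified measure.* Fix $0<\varepsilon\le1$. For good $U$, choose $w$ and $T$ in (a) as measurable functions of $U$. Let $D$ be the diagonal matrix with entries $\varepsilon^2$ on $T$ and $1$ elsewhere. Let $g,g'\in R^M$ be standard Gaussian and let $O$ be a uniformly random $n\times n$ orthogonal matrix, independent of each other and of $F$. With $s=\sqrt{\kappa/2}$, put

$$v=D^{1/2}g,\qquad c=s(v+Pg'),\qquad A_0=[F\ \ c]\,O.$$

Given $F$, the vector $c$ is centered Gaussian with covariance

$$\Sigma=s^2(D+P)\preceq\kappa I\preceq I.$$

Let $\mu$ be the law of $A_0$ restricted to the event that $U$ is good. It has a density $f$ with respect to the standard Gaussian law $\nu$.

Let $\mathcal E$ be the set of $M\times n$ matrices with $H_k\ge1/(400N\varepsilon)$. We claim that

$$\mu(\mathcal E)\ge1/5. \tag{15}$$

Given a good $U$, the variable $v^Tw$ is centered Gaussian with variance at most $N$. So with probability at least $0.95\cdot0.42$, the subspace $U$ is good and $0\le v^Tw\le N$. We also use three further events.

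- At least $20N$ of the last $200N$ components of $g$ are at most $-1$. By Chebyshev's inequality this fails with probability at most $0.1$.
- The first $20N$ such indices support some $z\in Q(F)$ with $e^Tz\ge N$. Since $g$ is independent of $F$, Lemma 2 shows that this fails with probability at most $0.01$.
- The first $20N$ components of $g$ have 1-norm at most $400N$. By Markov's inequality this fails with probability at most $0.04$.

All of these events hold together with probability at least $1/5$. In that case $v^Tz\le-N$, so $y=w+tz$ satisfies $v^Ty=0$ for some $t\in[0,1]$. The supports of $w$ and $z$ are disjoint, and $y$ is orthogonal to both $U$ and $v$. Hence $y$ is a $k$-certificate for $A_0$.

Writing $Pg'=Fx'$, we have $v=A_0u$ with $u=O^T(-x',1/s)$, so $\|u\|_2\ge1$. On the support of $y$, the vector $v$ is negative outside $T$, and $\|v_T\|_1\le400N\varepsilon$. Now (8) gives $A_0\in\mathcal E$, which proves (15).

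*Marginals.* Let $\mu_R$ and $\nu_R$ be the marginals on the rows in $R$. We claim that

$$\Delta_2(\mu_R|\nu_R)\le C^N\varepsilon^{-k|R|/N}\quad\text{for all }R, \tag{16}$$

$$\Delta_2(\mu_R|\nu_R)\le C\quad\text{if }|R|\le\alpha M. \tag{17}$$

Since $\Sigma_R\preceq I$, the conditional density of $c_R$ given $F$, relative to the standard Gaussian law, is at most $(\det\Sigma_R)^{-1/2}$. Rotation preserves $\nu_R$, and $\mu_R$ has mass at most one. So $\Delta_2(\mu_R|\nu_R)$ is at most the supremum of $(\det\Sigma_R)^{-1/2}$ over good $U$.

Choose $R_0\subseteq R\cap T$ with $\min\{d,|R\cap T|\}$ elements. Expand $\det(D_R+P_R)$ in principal minors of $P$ and keep the term belonging to $R_0$. By (c),

$$\det\Sigma_R\ge s^{2|R|}\,C_1^{-N}\,\varepsilon^{2(|R\cap T|-d)_+}.$$

Because $|R\cap T|\le N=d+k$, we have $(|R\cap T|-d)_+\le k|R|/N$. This gives (16).

For (17) let $1\le r=|R|\le\alpha M$. Then $d\ge100r$, so Lemma 3 applies with $j=d$ and with $j=M$. Both $\mu_R$ and $\nu_R$ are invariant under right rotations. Therefore $\Delta_2(\mu_R|\nu_R)=\Delta_2(\tilde\mu|W_n)$, where $\tilde\mu$ is the law of $F_RF_R^T+c_Rc_R^T$ restricted to good $U$.

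In the polar decomposition $F=Z(F^TF)^{1/2}$, the orthonormal frame $Z$ is independent of $F^TF$, and $Z_RZ_R^T=P_R$. Hence, given a good $U$, the matrix $P_R^{-1/2}F_RF_R^TP_R^{-1/2}$ has law $W_M$. Given $U$, the vector $P_R^{-1/2}c_R$ is independent of this matrix. It has covariance $S=P_R^{-1/2}\Sigma_RP_R^{-1/2}$, and $S\preceq I$ by (b).

By Lemma 3, the conditional law of $F_RF_R^T+c_Rc_R^T$ thus has bounded $\Delta_4$ relative to the conditional law of $F_RF_R^T$. Integrate over good $U$ and then discard $U$. The unconditional law of $F_RF_R^T$ is $W_d$, so $\Delta_4(\tilde\mu|W_d)\le C$. By (13) and Lemma 3,

$$\Delta_2(\tilde\mu|W_n)^2\le\Delta_4(\tilde\mu|W_d)\,\Delta_3(W_d|W_{d+1})\le C,$$

which is (17).

*Second moment.* Take $M$ disjoint blocks of $q=\lfloor m/M\rfloor$ rows of $A$. Let $\Phi$ be the average of $f\,1_{\mathcal E}$ over the $q^M$ matrices formed by choosing one row from each block. By (15), $\mathbb E\Phi\ge1/5$.

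If two choices agree exactly in the blocks indexed by $R$, the expected product of their values of $f$ is $\Delta_2(\mu_R|\nu_R)$. Two independent uniform choices agree in each block independently with probability $1/q$. Assume $q\ge C_2$ and set $\varepsilon=(C_2/q)^{N/k}$. By (16) and (17),

$$\mathbb E\Phi^2\le C+\sum_{|R|>\alpha M}C^N\big(q\,\varepsilon^{k/N}\big)^{-|R|}\le C+2^MC^NC_2^{-\alpha M}\le C+1,$$

provided $C_2$ is large enough in terms of $K$. Hence

$$\Pr\{\Phi>0\}\ge\frac{(\mathbb E\Phi)^2}{\mathbb E\Phi^2}\ge\frac1{25(C+1)}.$$

When $\Phi>0$, some submatrix of $A$ lies in $\mathcal E$, and so

$$H_k(A)\ge\frac{(q/C_2)^{N/k}}{400N}\ge\frac1k\Big(\frac q{800\,C_2}\Big)^{N/k}.$$

Since $q\ge m/(440N)$, this proves (14). $\square$

**Corollary** ***(The $k$th root law)*** *Let $A$ be standard Gaussian.*

*(i) Along any sequence of triples $(m,n,k)$ with $n\ge2$, $k\ge1$ and $m/N\to\infty$,*

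$$\frac{\ln(kH_k(A))}{(N/k)\ln(m/N)}\to1\quad\text{in probability.}$$

*(ii) Fix $0<\delta<1/2$ and an integer $\lambda$ that is sufficiently large in terms of $\delta$. If $m=\lambda n$ and $1\le k\le n$, then with probability at least $1-2\delta$,*

$$H_k(A)=k^{-1}e^{\Theta(n/k)},$$

*where the implied constants depend only on $\delta$ and $\lambda$.*

**Proof** Take $\bar A=0$ and $\omega=1$ in Theorem 2. Then $\ln(kH_k(A))\le\ln\Gamma+\ln(8\ln\Gamma)$, which gives both upper estimates. Theorem 3 with $K=1$ gives the lower estimate in (ii). For (i), apply Theorem 3 with arbitrarily large $K$, and note that $N/k\le1+1/K$ when $k>Kn$. $\square$

In case (ii), the constant $H_1(A)$ is exponential in $n$. Hence so are the sharp Hoffman constant and, by (6), the constant $\tau(A)$, because the 2-norm and the $\infty$-norm differ by a factor of at most $\sqrt n$. The constant in (5), on the other hand, is polynomial in $n$ exactly when $k$ is at least of order $n/\ln n$.

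The bound carries over to a dual pair of linear programs, either of which may be infeasible:

$$\max\{c^Tx\mid Ax\le b,\ x\ge0\},\qquad\min\{b^Tu\mid A^Tu\ge c,\ u\ge0\}.$$

As in [8], write their optimality conditions as a single system $\mathcal Az\le q$ in $z=(x,u)$, where

$$\mathcal Az-q=(Ax-b,\ -x,\ c-A^Tu,\ -u,\ b^Tu-c^Tx).$$

Let $Z^1$ be the set of minimizers of $\|(\mathcal Az-q)_+\|_1$.

**Theorem 4** ***(Error bound for linear programs at each level)*** *If some point of $Z^1$ violates at least $k\ge0$ of the optimality conditions, then for all $z$ and any choice of norms,*

$$\operatorname{dist}(z,Z^1)\le H_k(\mathcal A)\,\|(\mathcal Az-q)_+\|.$$

*For distance in the $\infty$-norm, $H_k(\mathcal A)\le\tau(\mathcal A)$.*

**Proof** Apply Theorem 1 to $\mathcal Az\le q$. $\square$

We close with one extension and some limitations. If $A$ is generic and $1\le k\le\ell(b)$, the set $Y$ in the proof of Theorem 1 is a single point. By the triangle inequality, every minimizer of $\|(Ax'-b)_+\|$ over $x'$, for whichever residual norm is in use, then lies within $2H_k(A)\|(Ax-b)_+\|$ of $x$. The gain is thus not confined to 1-norm minimizers.

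Like (2), the bound (5) has a right side that does not vanish on $X^1(b)$ when (1) is inconsistent. We make no claim about the constant in the weak sharp minimum inequality of [2, 8], whose right side does vanish there. Theorems 2 and 3 do not apply to the structured matrix $\mathcal A$, and Theorem 3 says nothing when $m/N$ is small. For standard Gaussian matrices with $k\le Kn$, the estimates (9) and (14) differ in the constant inside the power and by a logarithmic factor. We do not know whether that factor is needed.
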